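# The exact cost of Pauli-based simulation, with and without bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pauli-based simulators replace an evolved observable, or its derivative, by a weighted sum of Pauli strings. Stochastic Pauli-path sampling does this without bias using about $\kappa=\prod_j(1+|\sin2\theta_j|)$ strings. We determine how many strings are necessary, for given rotation angles and in the worst case over circuits. Among unbiased simulators, $\kappa$ is optimal. If any fixed positive bias is tolerated, the answer becomes $\kappa_*^{1+o(1)}$, where $\ln\kappa_*$ is a sum of explicit elliptic integrals, one per gate. For small angles, $\kappa_*\approx\kappa^{\pi/4}$. The lower bound covers every rule for truncating, merging, resampling or reweighting that does not consult the input state. The upper bound is attained by sampling Pauli paths at complex rotation angles. For equal angles we also find the entire trade-off between size and exponentially small bias. Truncation alone can cost more than any fixed power of $\kappa$.

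## I. Introduction

Pauli-based simulation (`PBS`) evolves an observable backwards through a circuit and stores it as a sum of Pauli strings [1,2]. The exact sum grows exponentially, so every practical method keeps a shorter one. Zhang et al. [3] showed that shortening it by truncation can badly distort gradients. Their stochastic Pauli-path simulator (`SPPS`) removes the bias, at a sampling cost governed by

$$\kappa(\boldsymbol\theta)=\prod_{j=1}^L(1+|\sin2\theta_j|).$$

They interpret this factor as the intrinsic difficulty of faithful gradient estimation.

An optimizer, however, only needs accurate gradients, and accuracy is a weaker requirement than zero bias. Rudolph et al. [4] have since observed that a small bias greatly reduces the variance of randomized propagation. Their phenomenological analysis explains this as a delay in the onset of exponential growth. Whether bias can change the rate of that growth is a separate matter, which leads to our question:

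*How many Pauli strings does a faithful simulation need, and how much of $\kappa$ is the price of being unbiased?*

An answer gives (***i***) a limit that no refinement of truncation or resampling can pass, and (***ii***) the best way to spend a given bias. We find it in closed form. Put $S(0)=0$ and

$$S(h)=\ln\frac2h-\int_h^1\sqrt{\frac{1-hs}{1-s^2}}\,\frac{ds}{s},\qquad \kappa_*(\boldsymbol\theta)=\prod_{j=1}^L e^{S(|\sin2\theta_j|)}. \tag{1}$$

At fixed accuracy, the worst-case number of strings is $\Theta(\kappa)$ without bias and $\kappa_*^{1+o(1)}$ with any fixed positive bias. We have $S(h)<\ln(1+h)$ for all $0<h<1$. If all angles are at most $\theta_{\max}$ in magnitude, then

$$\kappa_*=\kappa^{\pi/4+\mathcal O(\theta_{\max})}.$$

This paper makes three contributions. (i) We prove lower bounds for unbiased, arbitrary and truncated Pauli sums (Theorem 1). (ii) We construct a *complex-angle Pauli sampler* (`CAPS`) that attains the optimal exponent for values and derivatives on every circuit (Theorem 2 and Corollary 1), and that supports convergent optimization (Corollary 2). (iii) For equal angles, we determine the exponent at every exponentially small bias, including the threshold at which bias stops helping (Theorem 3).

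## II. Preliminary

This section fixes the model and reviews earlier work. The analytic tools are developed in App. A.

**Pauli paths.** Let $U(\boldsymbol\theta)$ consist of Clifford gates and $L$ Pauli rotations $e^{-i\theta_jP_j/2}$, and let $O$ be a Pauli string. A rotation leaves a commuting string unchanged and splits an anticommuting one into a cosine and a sine branch. Hence

$$O(\boldsymbol\theta):=U(\boldsymbol\theta)^\dagger OU(\boldsymbol\theta)=\sum_{\boldsymbol\omega}\Psi_{\boldsymbol\omega}(\boldsymbol\theta)P_{\boldsymbol\omega}. \tag{2}$$

Here $P_{\boldsymbol\omega}$ is a signed Pauli string, and $\Psi_{\boldsymbol\omega}$ has one factor $1$, $\cos\theta_j$ or $\sin\theta_j$ for each $j$. The right side defines an entire function of the angles.

By absorbing Clifford rotations and signs into the circuit, we assume $\theta_j\in[0,\pi/4]$. This changes neither $\kappa$ nor $\kappa_*$. The total angle $t=\sum_j\theta_j$ is then within constant factors of both $\ln\kappa$ and $\ln\kappa_*$.

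**Pauli estimators.** A *Pauli estimator of size $M$* for a Hermitian operator $A$ is a random operator $\hat A=\sum_{i=1}^My_iP_i$, with real weights $y_i$ and Pauli strings $P_i$. It has *accuracy* $\epsilon$ and *bias* $\beta$ if

$$\mathbb E\big|\mathrm{Tr}[(\hat A-A)\rho]\big|^2\le\epsilon^2\ \text{ for every state }\rho,\qquad \|\mathbb E\hat A-A\|\le\beta,$$

where $\|\cdot\|$ is the operator norm. Its distribution may depend in any way on the circuit, the observable and the angles, but not on $\rho$.

This model includes coefficient, frequency and weight truncation, `SPPS` with a fixed sample budget, and propagation with merging and resampling. When runs are averaged, the size counts the strings in the average.

Let $M_{\epsilon,\beta}(\boldsymbol\theta)$ be the least size that suffices for each of $O(\boldsymbol\theta),\partial_1O(\boldsymbol\theta),\dots,\partial_LO(\boldsymbol\theta)$, for every circuit with these angles and every Pauli observable. The number of qubits is unrestricted.

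**Related works.** Unbiased path samplers have costs controlled by products of local $\ell_1$ norms [1,3,5], or by their continuous-time analogue [6]. Trading bias for sampling cost is studied for single gates in Ref. [7] and for Pauli propagation in Ref. [4]. Neither determines an optimal many-gate exponent.

Wang and Li [8] bound the size of a Pauli approximation from below through entropies of its squared coefficients. On our hard circuit with a small common angle $\alpha$, the Shannon entropy is $\mathcal O(L\alpha^2\ln(1/\alpha))$, while the true exponent is about $\pi L\alpha/2$. Stabilizer-decomposition methods [9] use the structure of the input state and lie outside our model.

Our lower bound concerns approximate Fourier $\ell_1$ norms, whose relation to sparsity is classical [10]. For symmetric Boolean functions, Ada, Fawzi and Kulkarni [11] determine the logarithm of this norm up to constant or logarithmic factors. We need its leading constant.

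Several techniques are borrowed. Complex analysis yields optimal bias–variance trade-offs in population recovery [12]. Suppressing part of a Cauchy integral with an exponential factor is the Carleman–Goluzin–Krylov method [13]. Contour deformation is an established response to sign problems [14], and turning potentials into polynomials is standard [15]. The main new ingredient is the explicit extremal potential of Lemma 2, which gives both of our bounds.

## III. Size lower bounds for `PBS`

One circuit serves for all the lower bounds.

**The star circuit.** On qubits $0,1,\dots,L$, take $P_j=Z_0Z_j$ and $O=X_0$, with no Clifford gates. Then

$$O(\boldsymbol\theta)=X_0\cos\Big(\sum_j\theta_jZ_j\Big)-Y_0\sin\Big(\sum_j\theta_jZ_j\Big). \tag{3}$$

Different paths carry different strings, so merging has no effect.

**Theorem 1.** *For the star circuit, let $A$ be $O(\boldsymbol\theta)$ or one of its first partial derivatives. Let $\hat A$ be a Pauli estimator of size $M$ and accuracy $1/2$.*

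*(a) If $\hat A$ is unbiased, then $M\ge\kappa/3$.*

*(b) For every $\gamma>0$ there is $c_\gamma>0$, depending only on $\gamma$, such that $M\ge c_\gamma\kappa_*^{1-\gamma}$.*

*(c) Suppose that all angles equal $\alpha\in(0,1/2]$ and that $\hat A$ keeps a fixed subset of paths with their original coefficients. Then*

$$M>\tfrac14\alpha^{-2\lfloor t/\pi\rfloor}\ge\tfrac14\alpha^2\kappa^{\ln(1/\alpha)/\pi}.$$

The proof is in App. B. Part (a) shows that the factor $\kappa$ in `SPPS` cannot be improved by any unbiased Pauli estimator. Part (c) shows that even the best choice of retained paths admits no polynomial bound in $\kappa$ that is uniform in the angles. Part (b) leaves room below $\kappa$, and the next section shows that all of it can be used.

## IV. `CAPS`: a Pauli sampler with the optimal exponent

We describe the sampler in Sec. IV A and state its guarantees in Sec. IV B.

### A. Algorithm framework of `CAPS`

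**Overview of `CAPS`.** Put $\Phi(z)=\ln(|\cos z|+|\sin z|)$. Sampling a branch at a complex angle $z$ multiplies the magnitude of a path weight by $e^{\Phi(z)}$. For $0<h<1$, define an oval and a real segment inside it:

$$\begin{aligned}D_h&=\{z:\ 0<\mathrm{Re}\,z<\pi/2,\ \ 4\,\mathrm{Re}\tan z>h(1+|\tan z|)^2\},\\ I_h&=\{\varphi\in(0,\pi/2):\ \sin2\varphi\ge h\}.\end{aligned}$$

Consider a real angle just outside $I_h$. A weighted Cauchy formula writes the observable at that angle as an integral over $\partial D_h$ plus an exponentially small integral over $I_h$. We sample the first and discard the second. The discarded part involves only real angles, where the circuit is unitary, so it changes both the observable and its derivatives very little.

Fix a bias $\beta\in(0,1/2]$, and set $\ell=\ln(2/\beta)$ and $\eta=(\ell/t)^{1/4}$. If $t=0$ or $\eta>1/10$, run Step (iii) directly at the given angles. Otherwise proceed as follows.

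**Step (i): Angle grouping.** Use the reference angles $\alpha_0=\eta/L$ and $\alpha_c=\eta(1+\eta)^{c-1}\le\pi/4$ for $c\ge1$. There are $J=\mathcal O(\eta^{-1}\ln(1/\eta))$ of them.

If $\theta_j<\eta$, put gate $j$ in class $c(j)=0$ with multiplicity $m_j=\lfloor\theta_j/\alpha_0\rfloor$. Otherwise put it in the last class with $\alpha_c\le\theta_j$, with $m_j=1$. Then

$$\theta_j=m_j\alpha_{c(j)}+r_j,\qquad r_j\ge0,\qquad\sum_jr_j\le\eta(t+1).$$

Write $N_c=\sum_{c(j)=c}m_j$ and $h_c=\sin2\alpha_c$.

**Step (ii): Contour sampling.** Call class $c$ *active* if

$$h_c\le1-4\eta\quad\text{and}\quad N_ch_c\ge4\eta^{-3/2}\Lambda,\qquad \Lambda=\ln\frac{180J}{\eta\beta}.$$

For an active class, let $\mu_c$ be the complex measure of Eq. (8), with $\alpha=\alpha_c$, $N=N_c$ and $h'=(1+\eta)h_c$. For any other class, let $\mu_c$ be the point mass at $\alpha_c$.

Put $W_c=\int e^{N_c\Phi}\,d|\mu_c|$. Draw the $z_c$ independently from $e^{N_c\Phi}d|\mu_c|/W_c$, and set

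$$y_c=W_c\,e^{-N_c\Phi(z_c)}\frac{d\mu_c}{d|\mu_c|}(z_c),\qquad \vartheta_j=m_jz_{c(j)}+r_j.$$

**Step (iii): Path sampling.** Draw a path $\boldsymbol\omega$, choosing at each split between the two branches with odds $|\cos\vartheta_j|:|\sin\vartheta_j|$. Output

$$\mathrm{Re}\Big[\frac{\Psi_{\boldsymbol\omega}(\boldsymbol\vartheta)}{\Pr(\boldsymbol\omega\mid\boldsymbol\vartheta)}\prod_cy_c\Big]\,P_{\boldsymbol\omega}.$$

To estimate $\partial_kO$, replace the factors $(1,\cos,\sin)$ at gate $k$ by $(0,-\sin,\cos)$, both in $\Psi$ and in the odds.

**Remark.** Steps (i) and (ii) depend only on the angles and on $\beta$. They require one-dimensional integrals and draws from explicit one-dimensional densities. We treat these as exact real operations and measure cost in paths.

### B. Theoretical analysis of `CAPS`

The results of this subsection are proved in Apps. C–E.

**Theorem 2.** *For every circuit and Pauli observable, one `CAPS` sample for $O(\boldsymbol\theta)$ or $\partial_kO(\boldsymbol\theta)$ has bias at most $\beta$. Its weight has magnitude at most $W$, where*

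$$W^2\le\kappa_*\exp\big(C\,t^{3/4}\ln^{1/4}(2/\beta)\big)$$

*and $C$ is an absolute constant.*

The correction is subexponential in $t$ and has no further dependence on the numbers of gates or qubits. Together with Theorem 1, this answers our question.

**Corollary 1.** *Let $\epsilon,\beta\in(0,1/2]$. Then*

$$\kappa/3\le M_{\epsilon,0}(\boldsymbol\theta)\le\lceil\kappa/\epsilon^2\rceil.$$

*Along any sequence of angle vectors with $\kappa\to\infty$ and $\ln\frac1{\epsilon\beta}=o(\ln\kappa)$,*

$$M_{\epsilon,\beta}(\boldsymbol\theta)=\kappa_*(\boldsymbol\theta)^{1+o(1)}.$$

The passage from $\kappa_*$ to $\kappa$ therefore takes place at exponentially small bias. To describe it, put

$$B(h,h')=\frac12\int_h^{h'}\sqrt{\frac{h'-s}{s(1-s^2)}}\,ds,\qquad 0<h\le h'<1.$$

This function is continuous and strictly increasing in $h'$, and it vanishes at $h'=h$.

**Theorem 3.** *Let all $L$ angles equal a fixed $\alpha\in(0,\pi/4)$. Put $h=\sin2\alpha$ and $h_*=2h/(1+h)$. For fixed $\epsilon\in(0,1/2]$ and $b>0$,*

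$$\lim_{L\to\infty}\frac1L\ln M_{\epsilon,\,e^{-bL}}=\begin{cases}S(h')-2b,& b=B(h,h')\text{ with }h<h'<h_*,\\[2pt] \ln(1+h),& b\ge B(h,h_*).\end{cases}$$

For small $\alpha$ we have $B(h,h_*)\sim(\pi/2-1)\alpha$. A bias below roughly $e^{-0.571t}$ thus forces the unbiased exponent. Optimization tolerates a much larger bias when $t$ is large.

**Corollary 2.** *Let $f(\boldsymbol\theta)=\mathrm{Tr}[O(\boldsymbol\theta)\rho]$, where $O$ is now a real Pauli sum whose coefficients have $\ell_1$ norm one. Assume that Pauli expectations in $\rho$ can be evaluated, and let $\epsilon\in(0,1]$. Gradient descent with step $1/L$, driven by `CAPS` with $\beta=\sqrt{\epsilon/4L}$, achieves*

$$\min_{s\le T}\mathbb E\|\nabla f(\boldsymbol\theta^{(s)})\|_2^2\le\epsilon,\qquad T=\lceil8L/\epsilon\rceil.$$

*It uses $\mathcal O(L^3W_T^2/\epsilon^2)$ paths, where $W_T^2$ is the largest value of the bound in Theorem 2 along the trajectory.*

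This has the same polynomial prefactor in $L$ and $\epsilon$ as Corollary 2 of Ref. [3]. At iterates with $t\gg\ln(L/\epsilon)$, it replaces $\kappa$ by $\kappa_*^{1+o(1)}$.

## V. Numerical values

The table compares the two exponents per gate, with $S$ evaluated by quadrature.

| Angle | Unbiased: $\ln(1+h)$ | Optimal: $S(h)$ | Ratio |
|---|---|---|---|
| $\alpha\to0$ | $2\alpha$ | $\pi\alpha/2$ | $\pi/4$ |
| $0.05$ | $0.095$ | $0.077$ | $0.81$ |
| $0.1$ | $0.181$ | $0.151$ | $0.84$ |
| $\pi/8$ | $0.535$ | $0.506$ | $0.95$ |
| $\pi/4$ | $\ln2$ | $\ln2$ | $1$ |

These are asymptotic rates. We have not run circuit simulations or optimized the correction in Theorem 2, and we claim no speed-up at the sizes tested in Ref. [3].

## VI. Conclusion

The factor $\kappa$ is the worst-case cost of an unbiased Pauli estimator, while $\kappa_*$ gives the exponential cost of an accurate one. For small rotations, insisting on zero bias multiplies the exponent by $4/\pi$. Dropping paths cannot recover this saving, but dropping the real part of a suitable contour does.

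The lower bounds concern Pauli sums chosen without the input state. They are not running-time bounds for general algorithms, and the star circuit is easy to simulate by other means. The true size of the subexponential correction remains open.

## Appendix A: More preliminaries

This appendix records elementary estimates and constructs the potential used in both bounds.

### 1. The functions $\Phi$ and $S$

The function $\Phi$ is $\pi/2$-periodic. It is subharmonic, being the logarithm of a sum of moduli of entire functions. The identity $\cos^2+\sin^2=1$ and the addition formulas give

$$\Phi\ge0,\qquad\Phi(z+z')\le\Phi(z)+\Phi(z'),\qquad \Phi(\xi)=\tfrac12\ln(1+|\sin2\xi|)\le|\xi|\quad(\xi\in\mathbb R). \tag{4}$$

Write $\sigma(\theta)=S(\sin2\theta)$, so that $\ln\kappa_*=\sum_j\sigma(\theta_j)$.

**Lemma 1.** *$S$ is continuous on $[0,1]$, with $S(1)=\ln2$ and $\frac\pi4(1-h)\le S'(h)\le\frac\pi4$. Consequently, on $[0,\pi/4]$ the function $\sigma$ is increasing and $\frac\pi2$-Lipschitz, and*

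$$\theta/2\le\sigma(\theta)\le\pi\theta/2,\qquad\sigma(\theta)=\pi\theta/2+\mathcal O(\theta^2).$$

*Proof.* Replacing $\sqrt{1-hs}$ by $1$ changes the integral in Eq. (1) by at most $\pi h/2$ and turns it into $\operatorname{arccosh}(1/h)=\ln(2/h)+o(1)$. Hence $S(0^+)=0$. Differentiation gives

$$S'(h)=\frac12\int_h^1\frac{ds}{\sqrt{(1-hs)(1-s^2)}}.$$

The bounds on $S'$ follow from $1-h\le1-hs\le1$ and $\frac\pi2(1-h)\le\arccos h\le\frac\pi2\sqrt{1-h}$. Integrating them and using $4\theta/\pi\le\sin2\theta\le2\theta$ gives the rest. ∎

### 2. The extremal potential

**Lemma 2.** *Let $0<h<1$ and $a=S(h)/2$. There is a continuous, subharmonic, $\pi/2$-periodic function $u=u_h$ on $\mathbb C$ with the following properties.*

*(a) $u<\Phi-a$ in $D_h$, and $u=\Phi-a$ outside $D_h+\frac\pi2\mathbb Z$.*

*(b) $u$ is harmonic in $D_h\setminus I_h$, vanishes on $I_h$, and is nonpositive on $\mathbb R$.*

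*(c) If $\varphi\in(0,\pi/4)\cap\overline{D_h}$ and $\sin2\varphi\le h$, then $u(\varphi)=-B(\sin2\varphi,h)$.*

*Proof.* On the strip $0<\mathrm{Re}\,z<\pi/2$, use the conformal coordinate $\zeta=\ln\tan z=\lambda+i\psi$, where $|\psi|<\pi/2$. Then

$$\sin2z=\frac1{\cosh\zeta},\qquad\frac{dz}{d\zeta}=\frac1{2\cosh\zeta},\qquad \Phi=\ln\Big(2\cosh\frac\lambda2\Big)-\frac12\ln|2\cosh\zeta|,$$

$$D_h=\{\cos\psi>h\cosh^2(\lambda/2)\},\qquad I_h=\{\psi=0,\ h\cosh\lambda\le1\}.$$

Thus $D_h$ has smooth boundary, has compact closure in the strip, and contains $I_h$. Let $D^+$ be its upper half.

*Definition of $u$.* In $D^+$ the number $1-h\cosh\zeta$ is real only when $\lambda=0$, and then it is positive. Using the principal square root, define

$$Q=\sqrt{1-h\cosh\zeta},\qquad H(z)=-i\int_{\pi/4}^zQ\,dz',\qquad u=\mathrm{Re}\,H. \tag{5}$$

The function $Q$ extends continuously to $\overline{D^+}$. On the real axis it is nonnegative on $I_h$, equals $i|Q|$ to the left of $I_h$, and equals $-i|Q|$ to the right. Hence $u=0$ on $I_h$ and $u\le0$ on $\overline{D_h}\cap\mathbb R$. The substitution $s=\sin2z'$ gives (c).

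*Matching on the oval.* Put $v=u+\frac12\ln|2\cosh\zeta|$, so that $u-\Phi=v-\ln(2\cosh\frac\lambda2)$. The function $v$ is harmonic in $D^+$, and

$$\partial_\lambda v-i\partial_\psi v=\frac{\sinh\zeta-iQ}{2\cosh\zeta}. \tag{6}$$

With $\tau=\tanh(\lambda/2)$, direct expansion gives

$$(\sin\psi-i\tau\cos\psi)^2=1-\frac{\cos\psi}{\cosh^2(\lambda/2)}\cosh\zeta.$$

On the upper arc of $\partial D_h$, the right side equals $Q^2$ and $\sin\psi>0$. Therefore

$$iQ=\tau\cos\psi+i\sin\psi=\sinh\zeta-\tau\cosh\zeta$$

on that arc, and Eq. (6) equals $\tau/2$. This is the $\lambda$-derivative of $\ln(2\cosh\frac\lambda2)$. So $u$ and $\Phi$ have the same gradient along the arc, and $\Phi-u$ is constant on it.

To find the constant, follow the line $z=\pi/4+iy$, on which $\lambda=0$, up to the point where $\cos\psi=h$. The substitution $s=\cos\psi=1/\cosh2y$ shows that at this point

$$\Phi=\frac12\ln\frac2h,\qquad u=\frac12\int_h^1\sqrt{\frac{1-hs}{1-s^2}}\,\frac{ds}s.$$

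The constant is therefore $a$.

*The inequality inside.* The harmonic function $\partial_\psi v$ is continuous on $\overline{D^+}$ and vanishes on the arc. On the real axis it equals $\mathrm{Re}\,Q/(2\cosh\lambda)$, which is nonnegative and not identically zero. It is therefore positive in $D^+$. At fixed $\lambda$, the difference $u-\Phi$ thus increases strictly with $\psi$ until it reaches $-a$ on the arc.

*Extension.* Set $u(\bar z)=u(z)$ in $D_h$, put $u=\Phi-a$ on the rest of the closed strip, and extend periodically. This gives (a).

Along $D_h\cap\mathbb R$, the upward derivative of $u$ is $\mathrm{Re}\,Q$, which is nonnegative and vanishes off $I_h$. The reflected function is thus subharmonic in $D_h$ and harmonic off $I_h$. Across $\partial D_h$ the two definitions agree to first order, so the distributional Laplacian has no mass on that curve. Hence $u$ is subharmonic everywhere.

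Finally, on $[0,\pi/2]\setminus D_h$ the function $\Phi$ is at most its value at the endpoints of $D_h\cap\mathbb R$. So $u\le0$ there as well. ∎

Evaluating (a) at an endpoint of $I_h$ proves the inequality $S(h)<\ln(1+h)$ quoted in Sec. I.

## Appendix B: Pauli estimators must be large (Proof of Theorem 1)

We pass to functions on the Boolean cube, turn the potential into a dual witness, and then handle unequal angles.

### 1. Reduction to the cube, and parts (a) and (c)

For $R\subseteq\{1,\dots,L\}$, let $\chi_R(x)=\prod_{j\in R}x_j$. For $F=\sum_R\hat F(R)\chi_R$ on $\{\pm1\}^L$, write $\|\hat F\|_1=\sum_R|\hat F(R)|$.

Let $v_e(x)$ be the expectation of $\hat A$ when qubit $0$ is in the state $e$ and the other qubits satisfy $Z_j=x_j$. Using the eigenstates of $X$ and $Y$, define

$$F=\tfrac12(v_+-v_-)-\tfrac i2(v_{+i}-v_{-i}).$$

Each Pauli string contributes at most one character to $F$. By Eq. (3), the operator $O(\boldsymbol\theta)$ itself corresponds to $e^{i\boldsymbol\theta\cdot x}$. Its $k$-th derivative corresponds to $ix_ke^{i\boldsymbol\theta\cdot x}$, and in that case we multiply $F$ by $-ix_k$. In either case $F$ has at most $M$ characters, and

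$$\mathbb E|F(x)-e^{i\boldsymbol\theta\cdot x}|^2\le\tfrac12\quad\text{for every }x.$$

Let $F_0=\mathbb EF$. Cauchy–Schwarz and Parseval give $\|\hat F_0\|_1\le\sqrt M\,\mathbb E\|F\|_{L^2}\le\sqrt M(1+2^{-1/2})$. The bias $\beta$ may be taken to be at most $1/2$, and we obtain

$$\|\hat F_0\|_1^2\le3M,\qquad\max_x|F_0(x)-e^{i\boldsymbol\theta\cdot x}|\le\sqrt2\,\beta\le2^{-1/2}. \tag{7}$$

If $\beta=0$, then $F_0=\prod_j(\cos\theta_j+ix_j\sin\theta_j)$ and $\|\hat F_0\|_1^2=\kappa$. This proves (a).

In (c), $F$ is a deterministic partial sum of this product expansion. So $|\hat F(R)|\le\alpha^{|R|}$, and $\mathrm{Re}\,F$ is within $1/2$ of $\cos(\alpha\sum_j x_j)$. Put $d=2\lfloor t/\pi\rfloor$ and suppose that $M\alpha^d\le1/4$.

Deleting the terms of degree at least $d$ from $\mathrm{Re}\,F$ leaves an error of at most $3/4$. Symmetrization [16] then gives a real polynomial of degree less than $d$ that is within $3/4$ of $\cos\alpha m$ for $m=-L,-L+2,\dots,L$.

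Each of the $d+1$ multiples of $\pi$ in $[-t,t]$ lies within $\alpha$ of some $\alpha m$, and $\cos\alpha>3/4$. The polynomial therefore takes nonzero values of alternating sign at $d+1$ points, which is impossible. The second inequality in (c) follows from $\ln\kappa\le2t$.

### 2. A dual witness

A *form of degree $N$* is a homogeneous polynomial of degree $N$ in $\cos z$ and $\sin z$. Equivalently, it is a linear combination of the $e^{imz}$ with $m=-N,-N+2,\dots,N$.

**Lemma 3.** *Fix $h\in(0,1)$ and $\varphi\in(0,\pi/2)$. There are forms $g_N$ of degree $N$ with $g_N(\varphi)=e^{Nu_h(\varphi)}$ and $|g_N(z)|\le e^{Nu_h(z)+o(N)}$, uniformly on $\mathbb C$.*

*Proof.* Put $V(w)=u_h(z)-\ln|\cos z|$ for $w=\tan z$. Outside two compact ovals, $V(w)=\ln(1+|w|)-S(h)/2$, and this formula extends $V$ across $w=\pm i$. Thus $V$ is subharmonic on $\mathbb C$, and $V-\frac12\ln(1+|w|^2)$ is continuous on the Riemann sphere.

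The Riesz representation on the sphere gives a constant $c$ and a probability measure $\nu=\Delta V/2\pi$ on $\mathbb C$ such that

$$V(w)-\tfrac12\ln(1+|w|^2)=c+\int\ln d(w,w')\,d\nu(w'),$$

where $d(w,w')=|w-w'|/\sqrt{(1+|w|^2)(1+|w'|^2)}$ is the chordal distance. Draw $w_1,w_2,\dots$ independently from $\nu$, and put

$$p_N(w)=e^{Nc}\prod_{i=1}^N\frac{w-w_i}{\sqrt{1+|w_i|^2}}.$$

Almost surely the empirical measures converge weakly to $\nu$. For each $n$, the kernel $\max(\ln d,-n)$ is continuous on the product of two spheres, so its empirical averages converge uniformly in $w$. As $n\to\infty$, its $\nu$-integrals decrease to the continuous function $\int\ln d\,d\nu$, uniformly by Dini's theorem. Hence $\ln|p_N|\le NV+o(N)$ uniformly.

At $w=\tan\varphi$, the strong law of large numbers gives equality up to $o(N)$. Fix an outcome with both properties, and multiply $\cos^Nz\;p_N(\tan z)$ by a suitable constant of modulus $e^{o(N)}$. ∎

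**Lemma 4.** *Let $\alpha$ be real, and let $G(z)=\sum_mG_me^{im(z-\alpha)}$ be a form of degree $N$ with $|G|\le\Gamma e^{N\Phi}$ on $\mathbb C$. There is $q:\{\pm1\}^N\to\mathbb C$ with*

$$\sum_xq(x)e^{i\alpha\sum_jx_j}=G(\alpha),\qquad\sum_x|q(x)|=\sum_m|G_m|,\qquad\max_R\Big|\sum_xq(x)\chi_R(x)\Big|\le(N+1)\Gamma.$$

*Proof.* Spread the mass $G_me^{-im\alpha}$ evenly over the points with $\sum_jx_j=m$. Then $\sum_xq(x)e^{iz\sum_jx_j}=G(z)$, and the first two claims hold.

The sum $q_k=\sum_xq(x)\chi_R(x)$ depends only on $k=|R|$. Expanding $\prod_j(\cos z+ix_j\sin z)$ and putting $w=\tan z$ gives

$$\Big|\sum_k\binom Nkq_k(iw)^k\Big|\le\Gamma(1+|w|)^N.$$

Apply Cauchy's estimate at radius $p/(1-p)$ with $p=k/N$, taking limits when $k=0$ or $k=N$. This gives $|q_k|\binom Nkp^k(1-p)^{N-k}\le\Gamma$. The binomial probability is at least $1/(N+1)$, because $k$ is its mode. ∎

To rule out constant error, the correlation of the witness must be close to its total mass. We arrange this with a truncated autocorrelation.

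**Lemma 5.** *Fix $\alpha\in(0,\pi/4)$ and $\delta\in(0,1/2)$. For all large $N$ there is $q:\{\pm1\}^N\to\mathbb C$ with*

$$\sum_xq(x)e^{i\alpha\sum_jx_j}=1,\qquad\sum_x|q(x)|\le1+\delta,\qquad\max_R\Big|\sum_xq(x)\chi_R(x)\Big|\le e^{-N(\sigma(\alpha)/2-2\delta)}.$$

*Proof.* Let $a=\sigma(\alpha)/2<1/2$ and $n=\lceil\delta N\rceil$. Apply Lemma 3 with $h=\sin2\alpha$ and $\varphi=\alpha$, and set

$$g(z)=g_{N-n}(z)\cos^n(z-\alpha)=\sum_mc_me^{im(z-\alpha)}.$$

Then $g(\alpha)=1$, so $\sum_m|c_m|^2\ge1/(N+1)$. Since $|\cos(z-\alpha)|\le e^{\Phi(z)}$, Lemma 2(a) gives

$$|g|\le e^{N\Phi-(N-n)a+o(N)}\quad\text{on }\mathbb C.$$

By Lemma 2(b), $|g|\le e^{o(N)}$ on $\mathbb R$, and hence $|c_m|\le e^{o(N)}$. For real $\xi$ with $\delta\le|\xi|\le\pi/2$, the cosine factor gives $|g(\alpha+\xi)|\le e^{-\Omega(N)}$.

Now define the form

$$G(z)=\frac1\pi\int_{-\delta}^{\delta}g(z+\xi)\,\overline{g(\alpha+\xi)}\,d\xi.$$

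If the integral ran over $[-\pi/2,\pi/2]$, its coefficients would be exactly $|c_m|^2$. Thus $|G_m-|c_m|^2|\le e^{-\Omega(N)}$. For large $N$ it follows that

$$|G(\alpha)|\ge\frac1{2(N+1)},\qquad\sum_m|G_m|=(1+o(1))|G(\alpha)|.$$

By Eq. (4), $|G|\le e^{N\Phi-N(a-3\delta/2)+o(N)}$ on $\mathbb C$. Apply Lemma 4 to $G/G(\alpha)$. ∎

### 3. Unequal angles: part (b)

Fix a rational $\eta\in(0,1/10]$. The following operations on $(F_0,\boldsymbol\theta)$ preserve the error bound in Eq. (7).

- Identifying variables adds their angles and does not increase $\|\hat F_0\|_1$.
- Multiplying by $e^{-irx_j}$ lowers $\theta_j$ by $r\ge0$ and increases the norm by a factor of at most $e^r$.
- Fixing a variable whose angle is zero does not increase the norm.

First, greedily combine the angles below $\eta$ into groups with sums in $[\eta,2\eta)$. At most one group is left with a sum below $\eta$, and we lower it to zero. By Lemma 1, this changes $\sum_j\sigma(\theta_j)$ by $\mathcal O(\eta t+1)$.

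Next, round each nonzero angle down to the grid $\alpha_c=\eta(1+\eta)^{c-1}$, $c\ge1$. The number $J$ of grid points in $(0,\pi/4]$ depends only on $\eta$, and none equals $\pi/4$.

Choose $\delta\le\eta^2$ with $(1+\delta)^J\le6/5$. If a grid angle occurs too few times for Lemma 5 to apply, lower those angles to zero. Finally, fix all variables whose angle is zero.

We obtain a function $F_1$ and multiplicities $N_c$ with $\sum_cN_c\le t/\eta$ and

$$\ln\|\hat F_1\|_1\le\ln\|\hat F_0\|_1+\eta t+\mathcal O_\eta(1),\qquad\sum_cN_c\sigma(\alpha_c)\ge\ln\kappa_*-\mathcal O(\eta t)-\mathcal O_\eta(1).$$

Let $q$ be the tensor product of the witnesses of Lemma 5 over the nonempty classes. Then

$$\frac17<1-\frac6{5\sqrt2}\le\Big|\sum_xq(x)F_1(x)\Big|\le\|\hat F_1\|_1\exp\Big(-\frac12\sum_cN_c\sigma(\alpha_c)+2\eta t\Big).$$

With Eq. (7), this gives $\ln M\ge\ln\kappa_*-\mathcal O(\eta t)-\mathcal O_\eta(1)$. Since $t\le2\ln\kappa_*$, choosing $\eta$ small in terms of $\gamma$ proves (b). ∎

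## Appendix C: `CAPS` attains the optimal exponent (Proof of Theorem 2 and Corollary 1)

We construct the contour measure for one class and then combine the classes.

### 1. The contour measure

Let $\alpha\in(0,\pi/4)$, $h=\sin2\alpha$ and $h<h'<2h/(1+h)$. These inequalities say exactly that $\alpha\in D_{h'}\setminus I_{h'}$. Take $u$, $Q$ and $H$ from Eq. (5) with parameter $h'$, and write $a'=S(h')/2$ and $b=B(h,h')=-u(\alpha)$.

Since $u$ is harmonic in the annulus $D_{h'}\setminus I_{h'}$, the function $H$ continues along every path in it, with real part $u$. Its period around the slit is $\pm2ip$, where $p=\int_{I_{h'}}Q\,dz$. On the slit, $Q(\pi/4+s)^2\ge\cos2s-h'\ge1-h'-2s^2$. Hence

$$p\ge\int\sqrt{(1-h'-2s^2)_+}\,ds=\frac{\pi(1-h')}{2\sqrt2}\ge1-h'.$$

Given $N\ge1$, choose a real $N'\in[N,N+\pi/p)$ with $N'p\in\pi\mathbb Z$. Then $e^{N'(H(\alpha)-H(z))}$ is single-valued on the annulus. It extends continuously to the oval and to both sides of the slit.

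With $w=\tan z$ and $w_0=\tan\alpha$, define on the positively oriented oval

$$d\mu=\frac1{2\pi i}\,e^{N'(H(\alpha)-H(z))}\,\frac{w_0\,dw}{w(w-w_0)}. \tag{8}$$

Let $\nu$ be the measure on $I_{h'}$ obtained from the same expression by going clockwise around the slit. Let $K$ be the integral of $w_0|dw|/(2\pi|w||w-w_0|)$ over the oval and both sides of the slit. It does not depend on $N$.

**Lemma 6.** *Every entire function $g$ satisfies $g(\alpha)=\int g\,d\mu+\int g\,d\nu$. Moreover,*

$$\int d|\nu|\le Ke^{-Nb},\qquad\int e^{N\Phi}\,d|\mu|\le Ke^{N(a'-b)+2/(1-h')}.$$

*If $\eta\le1/10$ and $h\le1-4\eta$, then $h'=(1+\eta)h$ is admissible, and*

$$K\le90/\eta,\qquad1-h'\ge3\eta,\qquad b\ge h\eta^{3/2}/4.$$

*Proof.* The identity is Cauchy's formula on the annulus, where the only pole is $w=w_0$. The exponential in Eq. (8) has modulus $e^{-N'(b+u)}$. On the slit $u=0$, which gives the first bound. On the oval $u=\Phi-a'$ and $\Phi\ge0$, so

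$$e^{-N'(b+u)}e^{N\Phi}\le e^{N'(a'-b)}\le e^{N(a'-b)+\pi a'/p}.$$

This gives the second bound, because $\pi a'<2$.

Now let $h'=(1+\eta)h$. The ratio $h'(1+|w|)^2/(4\,\mathrm{Re}\,w)$ equals $1$ on the oval. At $w_0$ it equals $(1+\eta)(1+h)/2\le1-\eta$, so $h'$ is admissible. On the disc $|w-w_0|\le\eta w_0/4$, it is at most $(1-\eta)(1+\eta/4)^2/(1-\eta/4)<1$.

The real points of this disc satisfy $h'(w+1/w)/2\ge(1+\eta)(1-\eta/4)>1$, so they are off the slit. The whole contour therefore avoids the disc, and $|w|\le(5/\eta)|w-w_0|$ on it.

On the contour we also have $|w|\ge h'/4\ge w_0/4$. The set $\tan D_{h'}$ is convex, so its boundary has length at most $2\pi r$ inside $|w|\le r$. Summing over dyadic shells bounds $\int w_0|dw|/|w|^2$ by $32\pi$ on the oval. The two sides of the slit contribute at most $8$. Thus $K\le5(32\pi+8)/(2\pi\eta)\le90/\eta$.

Finally, $1-h'\ge1-(1+\eta)(1-4\eta)\ge3\eta$, and

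$$b\ge\frac12\int_h^{h'}\sqrt{\frac{h'-s}{h'}}\,ds=\frac{h\eta^{3/2}}{3\sqrt{1+\eta}}\ge\frac{h\eta^{3/2}}4.\qquad∎$$

### 2. Bias and weight of one sample

Step (iii) at the original angles is unbiased, and its weight is at most $\sqrt\kappa$. If $t=0$ or $\eta>1/10$, then $\ln\kappa\le2t\le20t^{3/4}\ell^{1/4}$, and Theorem 2 follows. Assume from now on that $\eta\le1/10$.

*Bias.* Let $A(\mathbf z)$ be $O$ or $\partial_kO$ evaluated at the angles $\vartheta_j=m_jz_{c(j)}+r_j$. It is entire in $\mathbf z$, and it equals the target when $z_c=\alpha_c$ for all $c$. For real $\mathbf z$ it has norm at most $1$, by unitarity and the parameter-shift rule.

The mean output is the Hermitian part of $\int A\,d(\bigotimes_c\mu_c)$. Put $\nu_c=0$ for inactive classes. Applying Lemma 6 in one variable at a time gives

$$\int A\,d\Big(\bigotimes_c\mu_c\Big)=\int A\,d\Big(\bigotimes_c(\delta_{\alpha_c}-\nu_c)\Big).$$

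The measure on the right is supported on real points. For an active class, $\nu_c$ has total variation at most $(90/\eta)e^{-\Lambda}=\beta/2J$. The bias is therefore at most $(1+\beta/2J)^J-1\le\beta$.

*Weight.* By Eq. (4), the path factor in Step (iii) has modulus at most

$$\exp\sum_j\Phi(\vartheta_j)\le\exp\Big(\sum_cN_c\Phi(z_c)+\sum_jr_j\Big).$$

So we may take $W=e^{\eta(t+1)}\prod_cW_c$. There are three kinds of class.

- For an active class, Lemmas 1 and 6 give $2\ln W_c\le N_c\sigma(\alpha_c)+\mathcal O(\eta N_c\alpha_c+\eta^{-1})$.
- If $h_c>1-4\eta$, then $\alpha_c>0.3$ and $2\ln W_c\le N_cS(1)\le N_c\sigma(\alpha_c)+\mathcal O(\eta N_c\alpha_c)$.
- For any other inactive class, $2\ln W_c\le N_ch_c<4\eta^{-3/2}\Lambda$.

For gates outside class $0$, we have $\sigma(\alpha_{c(j)})\le\sigma(\theta_j)$. For gates in class $0$, we have $m_j\sigma(\alpha_0)\le\pi\theta_j/2\le\sigma(\theta_j)+\mathcal O(\eta\theta_j)$. Summing, and using $\sum_cN_c\alpha_c\le t$, gives

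$$2\ln W\le\ln\kappa_*+\mathcal O(\eta t+J\eta^{-3/2}\Lambda)\le\ln\kappa_*+\mathcal O(\eta t+\eta^{-3}\ell).$$

Both $\eta t$ and $\eta^{-3}\ell$ equal $t^{3/4}\ell^{1/4}$. This proves Theorem 2. ∎

### 3. Averaging

The average of $M$ independent samples with weight at most $W$ and bias $\beta'$ has mean squared error at most $W^2/M+\beta'^2$ in every state. Sampling at the original angles gives $M_{\epsilon,0}\le\lceil\kappa/\epsilon^2\rceil$.

Running `CAPS` with $\beta'=\min(\beta,\epsilon/2)$ gives $M_{\epsilon,\beta}\le\lceil2W^2/\epsilon^2\rceil$. Under the hypotheses of Corollary 1, this is at most $\kappa_*^{1+o(1)}$. Theorem 1(a,b) supplies the matching lower bounds. ∎

## Appendix D: The trade-off between size and bias (Proof of Theorem 3)

For $h''\in(h,h_*)$, write $b''=B(h,h'')$ and $E(h'')=S(h'')-2b''$. At $h''=h_*$ the angle $\alpha$ lies on $\partial D_{h_*}$, so Lemma 2 gives $-B(h,h_*)=\Phi(\alpha)-S(h_*)/2$. Thus the continuous function $E$ tends to $\ln(1+h)$ as $h''\uparrow h_*$.

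*Upper bound.* Suppose that $b''>b$. Use a single class, with the measure of Lemma 6 for the parameter $h''$ and $N=L$. As in App. C, the bias is at most $Ke^{-Lb''}$, which is below $e^{-bL}$ for large $L$. The squared weight is $\mathcal O(e^{LE(h'')})$. Averaging samples bounds the upper limit by $E(h'')$.

If $b=B(h,h')$ with $h'<h_*$, let $h''\downarrow h'$. If $b\ge B(h,h_*)$, use the unbiased sampler.

*Lower bound.* Suppose that $b''<b$. Lemma 3, applied to $u_{h''}$ at $\varphi=\alpha$, gives forms $g_L$ with

$$g_L(\alpha)=e^{-Lb''},\qquad|g_L|\le e^{o(L)}\text{ on }\mathbb R,\qquad|g_L|\le e^{L\Phi-LS(h'')/2+o(L)}\text{ on }\mathbb C.$$

Lemma 4 turns $g_L$ into a function $q$ of total mass at most $e^{o(L)}$. Its correlation with $e^{i\alpha\sum_jx_j}$ is $e^{-Lb''}$, and its correlation with each character is at most $e^{-LS(h'')/2+o(L)}$.

For an estimator on the star circuit with bias $e^{-bL}$, Eq. (7) now yields

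$$e^{-Lb''}-e^{-bL+o(L)}\le\Big|\sum_xq(x)F_0(x)\Big|\le\sqrt{3M}\,e^{-LS(h'')/2+o(L)}.$$

The lower limit is therefore at least $E(h'')$. Let $h''\uparrow h'$ in the first case of the theorem, and $h''\uparrow h_*$ in the second. ∎

## Appendix E: Convergence of `CAPS`-driven gradient descent (Proof of Corollary 2)

To sample one partial derivative, choose a Pauli term of $O$ with probability equal to the modulus of its coefficient. Run `CAPS` on it, multiply by the sign of the coefficient, and evaluate the result in $\rho$.

Averaging $\lceil4LW^2/\epsilon\rceil$ such samples gives a mean squared error of at most $\epsilon/4L+\beta^2=\epsilon/2L$. Doing this for every coordinate gives a vector $\tilde{\mathbf g}$ with $\mathbb E\|\tilde{\mathbf g}-\nabla f\|_2^2\le\epsilon/2$, conditionally on the earlier iterates.

As in Ref. [3], the parameter-shift rule bounds every second derivative of $f$ by $1$, so $f$ is $L$-smooth. Hence

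$$f(\boldsymbol\theta-\tilde{\mathbf g}/L)\le f(\boldsymbol\theta)-\frac{\|\nabla f\|_2^2-\|\tilde{\mathbf g}-\nabla f\|_2^2}{2L}.$$

Take expectations, sum over $T$ steps, and use $|f|\le1$. This gives

$$\frac1T\sum_{s=1}^T\mathbb E\|\nabla f(\boldsymbol\theta^{(s)})\|_2^2\le\frac{4L}T+\frac\epsilon2\le\epsilon.$$

The number of paths is at most $TL\lceil4LW_T^2/\epsilon\rceil=\mathcal O(L^3W_T^2/\epsilon^2)$. ∎
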